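# A Simpler Proof of the Revenue Guarantee for Price-Fair Vehicle Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a simpler proof of Theorem 3.3 of Kim (2026), the revenue guarantee for static policies under trip-based price fairness. Section 1 states the theorem with its original constants and assumptions: demand curves are continuous and strictly decreasing where positive, and travel times have arbitrary distributions with finite positive means. Section 2 reduces it to a few short lemmas. Both approximation factors follow from one moment inequality at a fixed fleet size. The stationary distribution follows from a formula for the density of a sample path, which reads the same in both directions of time. The proof needs no insensitivity theorem, no decomposition into communicating classes, no recursion over fleet sizes, no log-concavity, and no flow decomposition. Beyond elementary analysis and probability, it uses only the mean ergodic theorem.

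**Notation.** There are $N$ locations and $K\ge1$ vehicles, and $\mathcal V$ is the set of ordered pairs of distinct locations. For an integer vector $x$ we write $|x|:=\sum_i x_i$ and $w^x:=\prod_i w_i^{x_i}$. The $i$th unit vector is $e_i$.

## 1 The revenue guarantee

A platform that must keep its fares close together cannot use them freely to steer its vehicles, so some locations will have a vehicle more often than others. Building on Elmachtoub and Kim (2026), Kim (2026) handles this with a relaxation in which the availabilities are variables, and shows that a policy read off from the relaxation earns a guaranteed share of its value. The model, the policy, and the theorem of this section are Kim's. Our contribution is the proof.

### 1.1 Model

**Setting.** Each arc $(i,j)\in\mathcal A\subseteq[N]\times[N]$, loops included, has an independent Poisson stream of customers of rate $\Lambda_{ij}>0$. A customer accepts the price $p_{ij}$ with probability $\bar F_{ij}(p_{ij})$. The customer then rides to $j$ if a vehicle is idle at $i$, and is lost otherwise.

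Whenever a trip ends at $i$, the vehicle continues empty to $j\neq i$ with probability $\theta_{ij}$, at cost $c_{ij}\ge0$. With the remaining probability it becomes idle at $i$. Let $\Theta$ be the set of such probabilities $\theta$. Trip durations are independent. Their law depends only on the endpoints $(i,j)$ and has mean $1/\mu_{ij}\in(0,\infty)$.

**Demand.** Throughout, each $\bar F_{ij}$ is continuous, nonincreasing, positive at $0$, and strictly decreasing where it is positive. This is Assumption 3.1(a) of Kim (2026). An attainable purchase probability $q>0$ then comes from exactly one price, $\bar F_{ij}^{-1}(q)$. Put
$$\tilde r_{ij}(z,\Pi):=z\,\bar F_{ij}^{-1}(z/\Pi)\quad(z>0),\qquad \tilde r_{ij}(0,\Pi):=0.$$

**Fairness and revenue.** We are given lengths $d_{ij}>0$, a cap $p_{\max}$, and a width $W_\alpha=(1-\alpha)\Delta$, where $\alpha\in[0,1]$ and $\Delta\in[0,p_{\max}]$. The set $\mathcal P_\alpha$ of $\alpha$-fair prices consists of those $p$ whose normalized prices $p_{ij}/d_{ij}$ lie in $[0,p_{\max}]$ and differ pairwise by at most $W_\alpha$.

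A *placement* $\mathbf s$ puts each vehicle at a location or at the start of a trip. Let $\mathcal R_K(p,\theta\mid\mathbf s)$ be the lower limit, as $t\to\infty$, of the expected fares minus costs in $[0,t]$, divided by $t$. Define
$$\mathcal R_K(p,\theta):=\max_{\mathbf s}\mathcal R_K(p,\theta\mid\mathbf s),\qquad \mathcal R_K^*(\alpha):=\sup_{p\in\mathcal P_\alpha,\ \theta\in\Theta}\mathcal R_K(p,\theta).$$

**The relaxation.** For $z\in\mathbb R_+^{\mathcal A}$ and $y\in\mathbb R_+^{\mathcal V}$, extended by zero to all pairs, the balance and fleet constraints are
$$\sum_j(\Lambda_{ij}z_{ij}+y_{ij})=\sum_j(\Lambda_{ji}z_{ji}+y_{ji})\quad\forall i,\qquad \sum_{i,j}\frac{\Lambda_{ij}z_{ij}+y_{ij}}{\mu_{ij}}\le K. \tag{1.1}$$
With $\Pi$ ranging over $[0,1]^N$, the relaxation is
$$J_K^*(\alpha):=\max_{p,\Pi,y}\Big\{\sum_{\mathcal A}\Lambda_{ij}z_{ij}p_{ij}-\sum_{\mathcal V}c_{ij}y_{ij}\ :\ p\in\mathcal P_\alpha,\ \ z_{ij}=\Pi_i\bar F_{ij}(p_{ij}),\ \ (1.1)\Big\}. \tag{1.2}$$
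For $\bar p\in[W_\alpha,p_{\max}]$, the *inner problem* is
$$\begin{aligned}V_\alpha(\bar p):=\max_{z,\Pi,y}\quad&\sum_{\mathcal A}\Lambda_{ij}\tilde r_{ij}(z_{ij},\Pi_i)-\sum_{\mathcal V}c_{ij}y_{ij}\\ \text{s.t.}\quad&(1.1),\qquad \bar F_{ij}(d_{ij}\bar p)\,\Pi_i\le z_{ij}\le\bar F_{ij}\big(d_{ij}(\bar p-W_\alpha)\big)\,\Pi_i\quad\forall(i,j)\in\mathcal A.\end{aligned} \tag{1.3}$$

**The policy.** Let $(\hat z,\hat\Pi,\hat y)$ be feasible for (1.3), with objective value $\hat J$. Call it *acyclic* if the support of $\hat y$ contains no directed cycle. Set
$$v_i:=\sum_j\Lambda_{ij}\hat z_{ij},\qquad \eta_i:=\sum_j(\Lambda_{ji}\hat z_{ji}+\hat y_{ji})=v_i+\sum_j\hat y_{ij},$$
where the last equality is balance. The associated policy is
$$p^H_{ij}:=\begin{cases}\bar F_{ij}^{-1}(\hat z_{ij}/\hat\Pi_i),&\hat z_{ij}>0,\\ d_{ij}\bar p,&\hat z_{ij}=0,\end{cases}\qquad \theta^H_{ij}:=\frac{\hat y_{ij}}{\eta_i}, \tag{1.4}$$
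with $0/0:=0$. By the formula for $\eta_i$, we have $\theta^H\in\Theta$ and $\eta_i\theta^H_{ij}=\hat y_{ij}$.

**The scaling factor.** Let $L:=\{i:v_i>0\}$, and let $w_i:=\hat\Pi_i\in(0,1]$ for $i\in L$. Let $\nu\le K$ be the left side of the fleet constraint at $(\hat z,\hat y)$. If $L\ne\emptyset$, then $\nu>0$, and we define
$$Z_m:=\sum_{x\in\mathbb Z_+^L,\ |x|\le m}w^x\frac{\nu^{m-|x|}}{(m-|x|)!},\qquad \omega_K:=\frac{Z_{K-1}}{Z_K}. \tag{1.5}$$
This is the factor of Kim (2026, equation (C.1)). If $L=\emptyset$ we put $\omega_K:=1$. That choice is immaterial, since every term in the theorem is then zero.

### 1.2 Result

Let $\Lambda_{\rm tot}:=\sum_{\mathcal A}\Lambda_{ij}$ and $\bar\tau:=(N-1)\max_{\mathcal V}\mu_{ij}^{-1}$, with $\bar\tau:=0$ if $N=1$. Put
$$\bar\nu:=\min\Big\{K,\ \sum_{\mathcal A}\frac{\Lambda_{ij}}{\mu_{ij}}+\bar\tau\Lambda_{\rm tot}\Big\}.$$

**Theorem 1.1** (Revenue guarantee, Kim, 2026, Theorem 3.3)**.** *In the model of Section 1.1, let $\bar p^*$ be a maximizer of $V_\alpha$ on $[W_\alpha,p_{\max}]$. Problem (1.3) at $\bar p^*$ has an acyclic optimal solution. Each such solution satisfies $\hat J=J_K^*(\alpha)$ and*
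$$\max\Big\{\frac K{N+K-1+\bar\nu},\ 1-\sqrt{\frac NK}\Big\}J_K^*(\alpha)\ \le\ \omega_KJ_K^*(\alpha)\ \le\ \mathcal R_K(p^H,\theta^H)\ \le\ \mathcal R_K^*(\alpha)\ \le\ J_K^*(\alpha).$$

Without fairness, guarantees of this type go back to Waserhole and Jost (2016) and Banerjee et al. (2022). Benjaafar and Shen (2023) obtain counterparts of both factors when all locations have the same availability, using a recursion between fleets of sizes $K-1$ and $K$. Benjaafar et al. (2022) give related bounds on the fleet size.

Elmachtoub and Shi (2026) allow unequal availabilities and find the least value of the ratio (1.5) by an extremal argument. They work under the constraint $\sum_iw_i+\nu\le K$, which (1.3) does not impose. To connect the ratio with revenue, they assume a strongly connected network and cite the product form and its insensitivity to the travel-time distributions.

## 2 Journeys, moments, and time reversal

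The difficulty lies in the first two inequalities of Theorem 1.1. For the first, Kim (2026) combines mean value analysis with the monotonicity of $Z_{m-1}/Z_m$, deduced from a log-concavity theorem of Hoggar (1974), and bounds $\nu$ by flow decomposition. For the second, Kim verifies the product form for irreducible exponential networks, cites insensitivity (Baskett et al., 1975; Barbour, 1976), splits the network into closed classes, and averages over the allocations of vehicles to classes.

This section takes a more direct route. Section 2.1 records two routine facts about the relaxation, whose proofs condense Kim's. Section 2.2 groups trips into journeys, Section 2.3 bounds $\omega_K$, and Section 2.4 shows that the policy earns at least $\omega_K\hat J$. Appendix A proves these statements, and Appendix B assembles the theorem.

### 2.1 The relaxation

**Lemma 2.1** (Change of variables)**.** *The maxima in (1.2) and (1.3) are attained, the latter at an acyclic point, and $\max_{\bar p}V_\alpha(\bar p)=J_K^*(\alpha)\ge0$. Every feasible point of (1.3) satisfies*
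$$p^H\in\mathcal P_\alpha,\qquad \hat z_{ij}=\hat\Pi_i\bar F_{ij}(p^H_{ij}),\qquad \hat J=\sum_{\mathcal A}\Lambda_{ij}\hat z_{ij}p^H_{ij}-\sum_{\mathcal V}c_{ij}\hat y_{ij}.$$

**Lemma 2.2** (Upper bound)**.** $\mathcal R_K^*(\alpha)\le J_K^*(\alpha)$.

### 2.2 From trips to journeys

For the rest of this section, fix an acyclic feasible point of (1.3) and run its policy. By Lemma 2.1, customers who accept their price arrive at $i\in L$ at rate $\lambda_i:=v_i/w_i$.

A *journey* is a paid trip together with the empty trips that follow it, until the vehicle is idle again. Its *profit* is its fare minus its costs. Let $G_i$ be the law of a journey that starts at $i$, and define the measure
$$Q:=\sum_{i\in L}v_iG_i.$$

**Lemma 2.3** (Journeys)**.** *Under $Q$, the journeys that start at $j$ and those that end at $j$ both have mass $v_j$. The journeys that include the empty trip $(j,k)$ have mass $\hat y_{jk}$. The integrals of duration and profit are $\nu$ and $\hat J$, respectively. Moreover, $\nu\le\bar\nu$.*

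In particular, a vehicle that is idle in $L$ is never idle outside $L$ afterwards. The fleet can therefore be described by the numbers of idle vehicles in $L$ and the journeys in progress.

### 2.3 Bounding the scaling factor

Assume from now on that $L\ne\emptyset$. For $x\in\mathbb Z_+^L$ let
$$h(x):=\frac{w^x}{Z_K}\,\frac{\nu^{K-|x|}}{(K-|x|)!}\quad\text{if }|x|\le K,\qquad h(x):=0\quad\text{otherwise}.$$
This is a probability distribution. Section 2.4 identifies it as a stationary law of the idle vehicles, but the next lemma uses only its formula.

**Lemma 2.4** (A moment inequality)**.** *Let $X$ have law $h$, and put $\sigma:=\sum_{i\in L}w_i$ and $\bar I:=\mathbb E|X|$. Then $\mathbb P(X_i\ge1)=\omega_Kw_i$ for every $i\in L$, and*
$$K-\nu\omega_K=\bar I\le\omega_K\big(\sigma+\min\{K-1,\ \bar I\}\big). \tag{2.1}$$
*Consequently,*
$$\omega_K\ge\max\Big\{\frac K{N+K-1+\nu},\ 1-\sqrt{\frac NK}\Big\}.$$

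Each term of the minimum in (2.1) gives one of the two factors. The proof shifts one coordinate of $x$, as in mean value analysis (Reiser and Lavenberg, 1980). Here the shift turns a travelling vehicle into an idle one, so the fleet size stays at $K$. In place of monotonicity in $K$, we use that the idle and travelling counts have a fixed sum and hence nonpositive covariance.

### 2.4 The revenue of the policy

Draw each journey in full when it starts. A *dated journey* $\gamma=(i,a,j,b)$ leaves $i$ at time $a$ and ends at $j$ at time $b$. Let $M$ be the measure on dated journeys obtained by taking a journey from $Q$ and its starting time from Lebesgue measure on $\mathbb R$. We integrate over finite sets $\Gamma$ of dated journeys by the rule
$$\int\phi(\Gamma)\,d\Gamma:=\sum_{n\ge0}\frac1{n!}\int\phi(\{\gamma_1,\dots,\gamma_n\})\,M(d\gamma_1)\cdots M(d\gamma_n). \tag{2.2}$$

The *state* $\xi_t$ consists of the vector $X(t)\in\mathbb Z_+^L$ of idle vehicles and the set of journeys with $a\le t<b$, with dates counted from $t$. The process $(\xi_t)$ is Markov and time-homogeneous.

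On the states $(x,\Gamma)$ with $|x|+|\Gamma|=K$, let $\pi$ have density $w^x/Z_K$ with respect to counting measure times $d\Gamma$. By Lemma 2.3, $M\{a\le0<b\}=\nu$, so the sets of $n$ journeys in progress have mass $\nu^n/n!$. Hence $\pi$ is a probability measure whose $x$-marginal is $h$.

**Lemma 2.5** (Stationarity)**.** *If $\xi_0$ has law $\pi$, then so does $\xi_t$ for every $t\ge0$.*

Product forms of this kind are classical (Baskett et al., 1975; Barbour, 1976), and so is the use of time reversal to verify them (Kelly, 1979). Zachary (2007) gives a direct proof of insensitivity by comparing semigroups over short time intervals. We instead reverse the exact density of a whole path. The travel-time distributions enter only through the reference measure, and irreducibility plays no role.

The revenue $\mathcal R_K$ is defined from a deterministic placement, so one step remains.

**Proposition 2.6** (A good placement)**.** *There is a placement $\mathbf s$, with every vehicle idle in $L$, such that $\mathcal R_K(p^H,\theta^H\mid\mathbf s)\ge\omega_K\hat J$.*

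The reason is that the long-run revenue expected from the current state does not change along a stationary path, and a long enough pause in demand leaves every vehicle idle.

# Appendices

## A Proofs for Section 2

### A.1 Proofs for Section 2.1

*Proof of Lemma 2.1.* Let $B(\bar p)$ be the set of feasible points $(p,\Pi,y)$ of (1.2) whose normalized prices all lie in $[\bar p-W_\alpha,\bar p]$. These sets cover the feasible set of (1.2): take $\bar p$ to be the larger of $W_\alpha$ and the highest normalized price. Each of them is compact, as is that feasible set, and each contains a point with $\Pi=0$ and $y=0$. The objective of (1.2) is continuous, so it attains a nonnegative maximum on all of these sets.

The substitution $z_{ij}=\Pi_i\bar F_{ij}(p_{ij})$ maps $B(\bar p)$ into the feasible set of (1.3), because $\bar F_{ij}$ is nonincreasing. It preserves the objective, because $\tilde r_{ij}(z_{ij},\Pi_i)=z_{ij}p_{ij}$. It is also onto, and (1.4) gives a preimage. Indeed, if $\hat z_{ij}>0$, the intermediate value theorem places the unique solution of $\hat\Pi_i\bar F_{ij}(p_{ij})=\hat z_{ij}$ in $[d_{ij}(\bar p-W_\alpha),d_{ij}\bar p]$. If $\hat z_{ij}=0$, the lower bound on $\hat z_{ij}$ in (1.3) forces $\hat\Pi_i\bar F_{ij}(d_{ij}\bar p)=0$. Thus $V_\alpha(\bar p)$ is the maximum over $B(\bar p)$, which proves everything except acyclicity.

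Choose an optimal solution of (1.3) in which $\hat y$ has the fewest positive entries. If its support contained a directed cycle, lowering $\hat y$ uniformly along that cycle until an entry vanished would preserve (1.1) and would not lower the objective. This contradicts the choice. □

*Proof of Lemma 2.2.* Fix $p\in\mathcal P_\alpha$, $\theta\in\Theta$, and a placement $\mathbf s$. We leave the at most $K$ initial trips out of all counts, which does not affect the long-run revenue.

Let $\Pi_i^t$ be the expected fraction of $[0,t]$ during which $i$ has an idle vehicle, and put $z^t_{ij}:=\Pi^t_i\bar F_{ij}(p_{ij})$. Since arrivals are Poisson, the expected number of paid trips started on $(i,j)$ by time $t$ is $t\Lambda_{ij}z_{ij}^t$. Write the expected number of empty ones as $ty_{ij}^t$. The expected revenue per unit time is then the objective of (1.2) at $(p,\Pi^t,y^t)$.

The trips of one vehicle form a walk, so $(z^t,y^t)$ violates each balance equation by at most $K/t$. All but the last trip of each vehicle end by time $t$, so its trip durations, each truncated at $\sqrt t$, add up to at most $t+\sqrt t$. The duration $\tau_{ij}$ of a trip is independent of whether the trip starts by time $t$. Taking expectations gives
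$$\sum_{i,j}(\Lambda_{ij}z^t_{ij}+y^t_{ij})\,\mathbb E\min\{\tau_{ij},\sqrt t\}\le K(1+t^{-1/2}).$$
The truncated means increase to $1/\mu_{ij}>0$. Hence $(\Pi^t,y^t)$ stays bounded as $t\to\infty$, and each of its limit points is, together with $p$, feasible for (1.2). Therefore $\mathcal R_K(p,\theta\mid\mathbf s)\le J_K^*(\alpha)$. □

### A.2 Proofs for Section 2.2

*Proof of Lemma 2.3.* By Lemma 2.1, the journeys whose paid trip is $(i,j)$ have mass $\Lambda_{ij}\hat z_{ij}$. Since $\hat y$ is acyclic, the empty trips of a journey form a simple path. Let $u_j$ be the mass of the journeys in which some trip, paid or empty, ends at $j$. Then
$$u_j=\sum_i\Lambda_{ij}\hat z_{ij}+\sum_{i\ne j}u_i\theta^H_{ij}.$$
The vector $\eta$ satisfies the same equations. They can be solved one at a time in a topological order of the support of $\hat y$, so $u=\eta$.

It follows that the empty trip $(j,k)$ has mass $\eta_j\theta^H_{jk}=\hat y_{jk}$, and that the journeys ending at $j$ have mass $\eta_j-\sum_k\hat y_{jk}=v_j$. Those starting at $j$ have mass $v_j$ by definition. Summing mean durations over trips gives $\nu$, and summing fares and costs gives $\hat J$ by Lemma 2.1.

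Finally, a journey has at most $N-1$ empty trips and $\hat z_{ij}\le1$, so
$$\sum_{\mathcal V}\hat y_{ij}\le(N-1)\sum_iv_i\le(N-1)\Lambda_{\rm tot}.$$
Thus $\nu\le\sum_{\mathcal A}\Lambda_{ij}/\mu_{ij}+\bar\tau\Lambda_{\rm tot}$. Together with $\nu\le K$, this gives $\nu\le\bar\nu$. □

### A.3 Proofs for Section 2.3

*Proof of Lemma 2.4.* Write $\omega:=\omega_K$, $I:=|X|$, and $T:=K-I$. The formula for $h$ gives $\mathbb ET=\nu Z_{K-1}/Z_K=\nu\omega$, hence $\bar I=K-\nu\omega$. It also gives
$$\nu\,h(x+e_i)=w_i\,(K-|x|)\,h(x)\qquad\text{for all }x\in\mathbb Z_+^L. \tag{A.1}$$
Summing (A.1) over $x$ yields $\nu\,\mathbb P(X_i\ge1)=w_i\nu\omega$, the first claim. Multiplying (A.1) by $x_i+1$, summing over $x$ and $i$, and using $w_i\le1$ yields
$$\nu\bar I=\sum_iw_i\,\mathbb E[T(X_i+1)]\le\sigma\,\mathbb ET+\mathbb E[TI].$$
Now $\mathbb E[TI]\le(K-1)\,\mathbb ET$, because $I\le K-1$ whenever $T>0$. Also $\mathbb E[TI]=\bar I\,\mathbb ET-\operatorname{Var}I\le\bar I\,\mathbb ET$. Substituting $\mathbb ET=\nu\omega$ and dividing by $\nu$ proves (2.1).

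Since $\sigma\le N$, the first term of the minimum gives $K\le\omega(N+K-1+\nu)$, and the second gives $(1-\omega)\bar I\le N\omega$. If $\omega\ge1$, the square-root bound is trivial. If $\omega<1$, then $\nu\le K$ gives $\bar I\ge K(1-\omega)$, so $K(1-\omega)^2\le N$. □

### A.4 Proofs for Section 2.4

*Proof of Lemma 2.5.* Start from $\pi$ and fix $t>0$.

*Histories.* The *history* is the pair $(X(0),\Gamma)$, where $\Gamma$ now contains all dated journeys with $a\le t$ and $b>0$. We disregard the null set on which two journeys share a date or some date equals $0$ or $t$. The history determines $X(u)$ for $0\le u\le t$. If $D_i$ journeys leave $i$ and $C_i$ journeys end there during $(0,t]$, then
$$X_i(0)-D_i=X_i(t)-C_i. \tag{A.2}$$
A pair $(x,\Gamma)$ with $x\in\mathbb Z^L$ is a possible history exactly when no $X_i$ is ever negative and the number of idle plus travelling vehicles, which is constant in time, equals $K$. Here a journey of duration zero is counted as leaving before it ends.

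*Their density.* While $X_i\ge1$, journeys leave $i$ with intensity $\lambda_i\,da\,dG_i=M(d\gamma)/w_i$. Given the past, $X$ evolves deterministically until the next departure. Each departure from $i$ therefore contributes a factor $1/w_i$ to the density of the history. Each interval without departures contributes the exponential of minus the integrated departure rate. The initial state contributes $w^{X(0)}/Z_K$. So, on possible histories, the density with respect to counting measure times $d\Gamma$ is
$$\frac1{Z_K}\,\prod_{i\in L}w_i^{\,X_i(0)-D_i}\ \exp\Big(-\sum_{i\in L}\frac{v_i}{w_i}\int_0^t\mathbf 1\{X_i(u)\ge1\}\,du\Big). \tag{A.3}$$
To check the reference measure, note that $k$ initial journeys carry the factor $1/k!$, and that integrating $n$ later ones in time order gives $1/n!$. The product is $\binom{k+n}{k}/(k+n)!$, as (2.2) requires.

*Reversal.* Let $Q^*$ be $Q$ with the origin and the destination of every journey exchanged. By Lemma 2.3, $Q^*$ also gives mass $v_i$ to the journeys that start at $i$, and its duration also integrates to $\nu$. Define $M^*$, $d\Gamma^*$, $\pi^*$, and a second system from $Q^*$ and the same $w$. Started from $\pi^*$, this system has history density (A.3) as well, now with respect to counting measure times $d\Gamma^*$.

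Reverse a history of the first system by replacing $X(0)$ with $X(t)$ and each $(i,a,j,b)$ with $(j,t-b,i,t-a)$. This sends $M$ to $M^*$, because Lebesgue measure is invariant under reflections and translations. For fixed $\Gamma$, it translates $X(0)$ in $\mathbb Z^L$. It therefore carries one reference measure to the other. It also reverses the path of $X$, so it matches the possible histories of the two systems and preserves the integral in (A.3). By (A.2), it preserves the product in (A.3) too.

The reversed history thus has the law of a history of the second system, and its initial state has law $\pi^*$. That state is the image of $\xi_t$ under the involution $(i,a,j,b)\mapsto(j,-b,i,-a)$, which exchanges $\pi$ and $\pi^*$. Hence $\xi_t$ has law $\pi$. □

The next proof uses von Neumann's mean ergodic theorem (Krengel, 1985, §1.1): if $P$ is a linear operator of norm at most one on a Hilbert space, then for each vector $F$ the averages $n^{-1}\sum_{k=0}^{n-1}P^kF$ converge in norm to a vector $g$ with $Pg=g$.

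*Proof of Proposition 2.6. The profit rate.* Let $\rho_i$ be the mean profit of a journey from $i$, and put $f(x):=\sum_{i\in L}\lambda_i\rho_i\mathbf 1\{x_i\ge1\}$. Booking the whole profit of each journey at its start changes the revenue in $[0,t]$ by a bounded amount, since at most $K$ journeys are unfinished and each has at most $N$ trips. So every placement $\mathbf s$ with all vehicles idle in $L$ satisfies
$$\mathcal R_K(p^H,\theta^H\mid\mathbf s)=\liminf_{n\to\infty}F_n(\mathbf s),\qquad F_n(\xi):=\frac1n\,\mathbb E_\xi\int_0^nf(X(u))\,du.$$
Integer times $n$ suffice because $f$ is bounded. By Lemmas 2.3–2.5,
$$\int F_n\,d\pi=\sum_i\lambda_i\rho_i\,\omega_Kw_i=\omega_K\sum_iv_i\rho_i=\omega_K\hat J.$$

*The limit.* By Lemma 2.5 and Jensen's inequality, the operator $P\phi(\xi):=\mathbb E_\xi\phi(\xi_1)$ has norm at most one on $L^2(\pi)$. Hence $F_n=n^{-1}\sum_{k<n}P^kF_1$ converges in $L^2(\pi)$ to some $g$ with $Pg=g$ and $\int g\,d\pi=\omega_K\hat J$. For every integer $m\ge1$,
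$$\mathbb E_\pi\big[(g(\xi_m)-g(\xi_0))^2\big]=2\|g\|^2-2\langle g,P^mg\rangle=0. \tag{A.4}$$

*The placement.* For $m$ large enough, there is positive probability that $g(\xi_0)\ge\omega_K\hat J$ and that all journeys in $\xi_0$ end by time $m$. Independently, with probability $e^{-m\Lambda_{\rm tot}}>0$, no customer arrives by time $m$. On the intersection of these events, $\xi_m$ is one of the finitely many states with every vehicle idle. By (A.4), one such state $\mathbf s$ has $g(\mathbf s)\ge\omega_K\hat J$. Since $\pi(\{\mathbf s\})>0$, convergence in $L^2(\pi)$ implies $F_n(\mathbf s)\to g(\mathbf s)$. □

## B Proof of Theorem 1.1

Lemma 2.1 provides an acyclic optimal solution at $\bar p^*$. It also shows that every such solution has $\hat J=J_K^*(\alpha)\ge0$ and $p^H\in\mathcal P_\alpha$. Since $\theta^H\in\Theta$, the third inequality holds by the definition of $\mathcal R_K^*(\alpha)$. The fourth is Lemma 2.2.

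If $L\neq\emptyset$, the first inequality follows from Lemma 2.4 and the bound $\nu\le\bar\nu$ of Lemma 2.3, and the second is Proposition 2.6.

If $L=\emptyset$, then $\hat z=0$ and $Q=0$, so $\hat y=0$ by Lemma 2.3. Hence $J_K^*(\alpha)=\hat J=0$ and $\theta^H=0$. The policy incurs no costs, so its revenue is nonnegative, and the first two inequalities hold as well. □

## References

Siddhartha Banerjee, Daniel Freund, and Thodoris Lykouris. Pricing and optimization in shared vehicle systems: An approximation framework. *Operations Research*, 70(3):1783–1805, 2022.

Andrew D. Barbour. Networks of queues and the method of stages. *Advances in Applied Probability*, 8(3):584–591, 1976.

Forest Baskett, K. Mani Chandy, Richard R. Muntz, and Fernando G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. *Journal of the ACM*, 22(2):248–260, 1975.

Saif Benjaafar and Xiaobing Shen. Pricing in on-demand and one-way vehicle-sharing networks. *Operations Research*, 71(5):1596–1609, 2023.

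Saif Benjaafar, Shining Wu, Hanlin Liu, and Einar Bjarki Gunnarsson. Dimensioning on-demand vehicle sharing systems. *Management Science*, 68(2):1218–1232, 2022.

Adam N. Elmachtoub and Hyemi Kim. Fair fares for vehicle sharing systems. *Operations Research*, 2026. doi: 10.1287/opre.2024.1043.

Adam N. Elmachtoub and Jiaqi Shi. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089, 2026.

Stuart G. Hoggar. Chromatic polynomials and logarithmic concavity. *Journal of Combinatorial Theory, Series B*, 16(3):248–254, 1974.

Frank P. Kelly. *Reversibility and Stochastic Networks*. Wiley, Chichester, UK, 1979.

Hyemi Kim. Additional notes on "Fair fares for vehicle sharing systems". Manuscript, Columbia University, November 2026.

Ulrich Krengel. *Ergodic Theorems*. De Gruyter, Berlin, 1985.

Martin Reiser and Stephen S. Lavenberg. Mean-value analysis of closed multichain queuing networks. *Journal of the ACM*, 27(2):313–322, 1980.

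Ariel Waserhole and Vincent Jost. Pricing in vehicle sharing systems: Optimization in queuing networks with product forms. *EURO Journal on Transportation and Logistics*, 5(3):293–320, 2016.

Stan Zachary. A note on insensitivity in stochastic networks. *Journal of Applied Probability*, 44(1):238–248, 2007.
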